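# Bootstrap Error Estimation for Randomized Newton Methods: A Short Proof of Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lopes (2020) showed that the bootstrap gives a valid upper confidence bound for the relative error of the Newton decrement in NEWTON SKETCH and GIANT. The main obstacle is that averaging over workers reduces the variance of the decrement but not its bias, so the bootstrap has to reproduce both. We give a short proof of their theorem. It expands the sampled and the resampled Hessians around the same point, the exact Hessian, and bounds the nonlinear terms without conditioning on the sample. The two biases are then deterministic numbers, and the formula for the variance of a sample mean shows that they match. The only tools imported are the scalar Marcinkiewicz–Zygmund and Berry–Esseen inequalities. The argument also improves the error due to using $B$ bootstrap samples from $\sqrt{\log(B)/B}$ to $1/(B+1)$.

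## 1. Introduction

Randomized Newton methods save computation and communication by building the Hessian from a random subset of the data. The resulting error is not observed, and Chen & Lopes (2020) proposed to estimate it by resampling that subset. Their main theorem is a non-asymptotic lower bound on the probability that this estimate covers the true error. The purpose of this paper is to prove that theorem, under the same assumptions, by a short and elementary argument.

### 1.1. Background and Setting

Fix data $(a_1,b_1),\dots,(a_n,b_n)\in\mathbb R^d\times\mathbb R$ and a number $\gamma>0$. The objective is

$$f(w)=\frac1n\sum_{i=1}^n\varphi(a_i^\top w,b_i)+\frac\gamma2\|w\|_2^2,$$

with $\varphi$ twice differentiable and convex in its first argument. At an iterate $w_k$, write $g_k$ for the gradient. The Hessian is $H_k=C_k^\top C_k+\gamma I$, where the $i$-th row of $C_k\in\mathbb R^{n\times d}$ is $(\partial_1^2\varphi(a_i^\top w_k,b_i)/n)^{1/2}a_i^\top$.

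**The two algorithms.** Each of $m$ workers samples $t$ rows of $\sqrt{n/t}\,C_k$. Worker $j$ stacks its rows in a matrix $\tilde C_{k,j}$ and forms

$$\tilde H_{k,j}=\tilde C_{k,j}^\top\tilde C_{k,j}+\gamma I.$$

GIANT (Wang et al., 2018) replaces the Newton step $H_k^{-1}g_k$ by the average of the vectors $\tilde H_{k,j}^{-1}g_k$. The case $m=1$ is NEWTON SKETCH (Pilanci & Wainwright, 2017) with row sampling.

### 1.2. Problem Formulation

The squared Newton decrement, its randomized version, and the relative error are

$$\delta_k^2=g_k^\top H_k^{-1}g_k,\qquad \tilde\delta_k^2=\frac1m\sum_{j=1}^m g_k^\top\tilde H_{k,j}^{-1}g_k,\qquad \varepsilon_k=\frac{|\tilde\delta_k^2-\delta_k^2|}{\delta_k^2},$$

with the convention $0/0=0$. Given $\alpha\in(0,1)$, the task is to compute from the sampled rows a number $\widehat{\mathsf q}_{\alpha,k}$ whose coverage $\mathbb P(\varepsilon_k\le\widehat{\mathsf q}_{\alpha,k})$ is not much below $1-\alpha$.

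### 1.3. Related Work and Contributions

The method and the theorem studied here are due to Chen & Lopes (2020). So is the overall plan of applying the Berry–Esseen theorem while keeping track of the workers' bias. Asymptotic coverage results are available for sketched least squares (Lopes et al., 2018) and sketched ridge regression (Narahara et al., 2026), and Chen & Peng (2018) study resampling within workers for other statistics. The bias of a sketched inverse is analyzed by Dereziński et al. (2021) and Niu et al. (2025).

Two further ideas used below are classical. First, resampling adds a second copy of the leading bias. This is the basis of bootstrap bias correction (Efron, 1979; Hall, 1992), which Liu & Schäfer (2026) apply to sketched ridge regression. Second, the natural coverage levels for $B$ bootstrap samples are the multiples of $1/(B+1)$ (Hall, 1986).

Our contribution is a proof in which the first idea replaces the conditional analysis of the bootstrap's nonlinear terms. Such an analysis would expand each resampled inverse around the random matrix $\tilde H_{k,j}$. It would then have to compare the resulting random leverage scores, biases and variances with their exact counterparts. Here a single expansion serves both the sample and the resample, and the only quantity to be estimated is the variance of a bounded scalar. No matrix Bernstein or Chernoff inequality, and no bound on empirical distribution functions, is needed.

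We know of no earlier proof other than the original one. Its supplementary details were not available to us, so we rely on the outline in the main text of Chen & Lopes (2020) for comparison. None of that paper's results is used.

**Notation.** We write $|\cdot|$ for the absolute value of a scalar, the Euclidean norm of a vector, and the Frobenius norm of a matrix. For a random element of any of these types, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The letter $c$ denotes a positive constant, possibly different at each occurrence, that depends only on the absolute constants $c_0,c_1$ of Section 3. The symbol $O(x)$ denotes a quantity of absolute value at most $cx$.

## 2. Methods

For the decrement, Algorithms 1 and 2 of Chen & Lopes (2020) amount to the following procedure.

> **Algorithm 1.** Independently for $b=1,\dots,B$:
>
> 1. Each worker $j$ independently draws $t$ rows of $\tilde C_{k,j}$, uniformly with replacement, and stacks them in $\tilde C^*_{k,j}$. It sets $\tilde H^*_{k,j}=(\tilde C^*_{k,j})^\top\tilde C^*_{k,j}+\gamma I$.
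> 2. Compute $\tilde\delta^{*2}_{k,b}=\frac1m\sum_j g_k^\top(\tilde H^*_{k,j})^{-1}g_k$ and $\varepsilon^*_{k,b}=|\tilde\delta^{*2}_{k,b}-\tilde\delta_k^2|/\tilde\delta_k^2$.
>
> **Return** the empirical $(1-\alpha)$-quantile $\widehat{\mathsf q}_{\alpha,k}$ of $\varepsilon^*_{k,1},\dots,\varepsilon^*_{k,B}$. This is their $r$-th smallest value, where $r=\lceil(1-\alpha)B\rceil$.

## 3. Theory

**Theoretical setup.** We keep the hypotheses of Chen & Lopes (2020). At each iteration, the $mt$ rows are drawn uniformly, independently of each other and of the past. Also, $t\le n/m$ and $m\le c_1t$ for an absolute constant $c_1$.

**Notation and definitions.** The ridge leverage scores are $\ell^\gamma_{i,k}=[C_kH_k^{-1}C_k^\top]_{ii}$. Their sum is the effective dimension $d_k^\gamma$. The ridge coherence $\mu_k^\gamma$ enters only through the product

$$\mu_k^\gamma d_k^\gamma=n\max_{i\le n}\ell^\gamma_{i,k}.$$

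Let $x_k=C_kH_k^{-1}g_k/\delta_k$, with $x_k=0$ if $g_k=0$.

**Assumption 1.** *For an absolute constant $c_0>0$, whenever $x_k\neq0$,*

$$\operatorname{var}\big((s^\top x_k)^2\,\big|\,x_k\big)\ge\frac1{c_0(1+\gamma)^2},$$

*where $s$ is uniform on $\{\sqrt n e_1,\dots,\sqrt n e_n\}$ and independent of $x_k$.*

**Theorem 1.** *In this setup, let Assumption 1 hold, and put*

$$\omega_k=\frac{(1+\gamma)^3(\mu_k^\gamma d_k^\gamma)^3(2+\log t)^{3/2}}{\sqrt t}.$$

*Then, for all $\alpha\in(0,1)$ and $B\ge1$,*

$$\mathbb P\big(\varepsilon_k\le\widehat{\mathsf q}_{\alpha,k}\big)\ \ge\ 1-\alpha-\frac1{B+1}-c\,\mathbb E[\omega_k].\tag{1}$$

*Moreover, on the event $x_k\ne0$,*

$$\Big|\mathbb P\big(\varepsilon_k\le\widehat{\mathsf q}_{\alpha,k}\,\big|\,w_k\big)-\frac r{B+1}\Big|\le c\,\omega_k.\tag{2}$$

**Remarks.** Theorem 1 of Chen & Lopes (2020) gives the lower bound

$$1-\alpha-c\left(\frac{(1+\gamma)^3\,\mathbb E[(\mu_k^\gamma d_k^\gamma)^3]\log(n)^{c}}{\sqrt t}+\sqrt{\frac{\log B}{B}}\right).$$

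This follows from (1), with exponent $3/2$ on the logarithm, because $2+\log t\le4\log n$ for $n\ge2$ and $1/(B+1)\le\sqrt{\log(B)/B}$ for $B\ge2$. If $n=1$, then $\varepsilon_k=0$.

The condition $B\ge2$ is implicit in the original statement, whose last term vanishes at $B=1$. Indeed, take $d=m=B=1$, $t=n$ and $\varphi(z,b)=z^2/2$, with half of the $a_i$ equal to $0$ and half equal to $\sqrt2$. At a nonzero initial iterate, Assumption 1 holds with $c_0=1$, and $(1+\gamma)\mu_k^\gamma d_k^\gamma=2$. By (2), the coverage tends to $1/2$ as $n\to\infty$, whatever the value of $\alpha$.

Regarding the proof, the bias of the decrement is of order $1/t$ and its standard deviation is of order $1/\sqrt{mt}$. These are comparable when $m$ is of order $t$, which is why an expansion to second order is needed. Lemma 1 below shows that the error and its bootstrap version are, up to small remainders, sums of independent scalars plus *the same constant*. Lemma 2 applies the Berry–Esseen inequality to these sums, and a rank argument finishes the proof.

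## 4. Proof of Theorem 1

### 4.1. Two Classical Inequalities

**Marcinkiewicz–Zygmund.** Independent centered real random variables satisfy $\|\sum_i X_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$ for $q\ge2$ (Rio, 2009). Hence, if they are also identically distributed,

$$\Big\|\frac1N\sum_{i=1}^NX_i\Big\|_q\le\sqrt{q/N}\;\|X_1\|_q.\tag{3}$$

The same bound holds for random matrices. To see this, apply the $q$-th power of (3) to the scalars $\langle z,X_i\rangle$, and integrate $z$ against the standard Gaussian measure. The integral of $|\langle z,X\rangle|^q$ is a fixed multiple of $|X|^q$, and this multiple cancels. We pass from moments to tails by Markov's inequality,

$$\mathbb P(|X|>e\|X\|_q)\le e^{-q}.\tag{4}$$

**Berry–Esseen.** Let $Z$ be standard normal, with distribution function $\Phi$. Independent centered real random variables with total variance $\rho^2>0$ satisfy

$$\sup_x\Big|\mathbb P\Big(\sum_iX_i\le x\Big)-\Phi(x/\rho)\Big|\le 6\rho^{-3}\sum_i\mathbb E|X_i|^3$$

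(Feller, 1971, §XVI.5). Consequently, if $|X_i|\le a$ for all $i$, then every interval $J$ satisfies

$$\Big|\mathbb P\Big(\sum_iX_i\in J\Big)-\mathbb P(Z\in J)\Big|\le c\,(a+|\rho^2-1|).\tag{5}$$

This is trivial if $|\rho^2-1|>1/2$. Otherwise it follows from $\sum_i\mathbb E|X_i|^3\le a\rho^2$ and $|\partial_\rho\Phi(x/\rho)|\le1/\rho$.

### 4.2. Normalization

If $x_k=0$, then $\Delta=H_k^{-1}g_k$ satisfies $C_k\Delta=0$. Thus $\tilde H_{k,j}\Delta=\gamma\Delta=g_k$ for every $j$, so $\varepsilon_k=0$ and coverage is certain. Since $r/(B+1)\ge1-\alpha-1/(B+1)$, the bound (1) follows from (2) by averaging over $w_k$.

It remains to prove (2). From now on, condition on a value of $w_k$ with $x_k\neq0$, and drop the index $k$. We write $\mathbb P^*$ and $\mathbb E^*$ when conditioning also on the sampled rows. The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_q$ refer to the joint law of the sample and the resamples. Put

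$$u=H^{-1/2}g/\delta,\qquad v_i=\sqrt n\,H^{-1/2}C^\top e_i,\qquad L=\mu^\gamma d^\gamma.$$

Then $|u|=1$ and $|v_iv_i^\top|=|v_i|^2=n\ell_i^\gamma\le L$.

Let $Y_{jl}$ be the matrix $v_iv_i^\top-\frac1n\sum_{i'}v_{i'}v_{i'}^\top$, where $i$ is the $l$-th index drawn by worker $j$. Define $Y^*_{jl}$ in the same way from one resample, *with the same centering*. Let $M_j$ and $M_j^*$ be the averages of these matrices over $l\le t$, and let $\bar M$ and $\bar M^*$ be their further averages over $j\le m$. Then

$$H^{-1/2}\tilde H_jH^{-1/2}=I+M_j,\qquad H^{-1/2}\tilde H^*_jH^{-1/2}=I+M_j^*,$$

and therefore

$$\theta:=\frac{\tilde\delta^2}{\delta^2}=\frac1m\sum_ju^\top(I+M_j)^{-1}u,\qquad \theta^*:=\frac{\tilde\delta^{*2}}{\delta^2}=\frac1m\sum_ju^\top(I+M_j^*)^{-1}u.$$

The scalars $\xi_{jl}=-u^\top Y_{jl}u$ are i.i.d., centered, and bounded by $L$ in absolute value. Because $u^\top v_i=\sqrt n\,e_i^\top x_k$, their variance $\sigma^2$ is the variance in Assumption 1. Hence $\kappa:=\max(L,L/\sigma)$ satisfies $1\le\kappa\le c(1+\gamma)L$. Set

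$$p=2+\log t,\qquad \eta=\frac{\kappa^3p^{3/2}}{\sqrt t},\qquad \tau=16L\sqrt{p/t}.$$

It suffices to prove (2) with $c\eta$ on the right. We may assume $\eta\le1/32$, since the claim is otherwise trivial. Then $\tau\le1/2$.

The true error is $|\theta-1|$, and the bootstrap error is $|\theta^*-\theta|/\theta$. Multiplying both by the positive number $\lambda\theta$, where $\lambda=\sqrt{mt}/\sigma$, gives the absolute values of

$$T=\lambda\,\theta(\theta-1),\qquad T^*=\lambda(\theta^*-\theta).$$

Their linear parts will be

$$S=-\lambda u^\top\bar Mu=\sum_{j,l}\frac{\xi_{jl}}{\sigma\sqrt{mt}},\qquad S^*=-\lambda u^\top(\bar M^*-\bar M)u=\sum_{j,l}\frac{\xi^*_{jl}-\bar\xi_j}{\sigma\sqrt{mt}},$$

where $\xi_{jl}^*=-u^\top Y^*_{jl}u$ and $\bar\xi_j=-u^\top M_ju$.

### 4.3. One Expansion for the Sample and the Resample

**Lemma 1.** *Let $\nu=\mathbb E|M_1u|^2$. With probability at least $1-c/t$,*

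$$T=S+\lambda\nu+O(\eta)\qquad\text{and}\qquad T^*=S^*+\lambda\nu+O(\eta).$$

*Proof.* Given the sample, $M_1^*u$ is an average of $t$ i.i.d. vectors with mean $M_1u$. Hence

$$\mathbb E^*|M_1^*u|^2=|M_1u|^2+\frac1t\Big(\frac1t\sum_l|Y_{1l}u|^2-|M_1u|^2\Big).$$

Since $\mathbb E|Y_{1l}u|^2=t\nu$, taking expectations gives the key identity

$$\mathbb E|M_1^*u|^2=2\nu-\nu/t.\tag{6}$$

Next, $M_j$ is an average of $t$ i.i.d. centered matrices of norm at most $2L$, and $\bar M$ is an average of $mt$ of them. Given the sample, $M_j^*-M_j$ is also an average of $t$ such matrices, since $Y^*_{jl}-M_j$ is one matrix $v_iv_i^\top$ minus an average of others. As $4\sqrt2\le16/e$, the bound (3) and the triangle inequality give

$$\|M_j\|_{2p}\le\tau/e,\qquad\|M_j^*\|_{2p}\le\tau/e,\qquad\|\bar M\|_{2p}\le\tau/(e\sqrt m).\tag{7}$$

Let $(N_j)_{j\le m}$ be either $(M_j)_{j\le m}$ or $(M_j^*)_{j\le m}$, with average $\bar N$. *Under the joint law, the $N_j$ are i.i.d. in both cases.* By (7), the centered variables $|N_ju|^2-\mathbb E|N_1u|^2$ have $L^p$ norm at most $2\tau^2/e^2\le\tau^2/e$. Therefore (3), (4) and (7) show that, for both choices of $(N_j)$,

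$$\max_j|N_j|\le\tau,\qquad \Big|\frac1m\sum_j|N_ju|^2-\mathbb E|N_1u|^2\Big|\le\tau^2\sqrt{\frac pm},\qquad |\bar M|\le\frac\tau{\sqrt m},\tag{8}$$

except with probability at most $(2m+1)e^{-2p}+2e^{-p}\le c/t$.

Suppose that (8) holds, and put $h=\tau^2\sqrt{p/m}+\tau^3$. In the identity

$$(I+N_j)^{-1}=I-N_j+N_j^2-N_j^3(I+N_j)^{-1},\tag{9}$$

the last term has operator norm at most $2\tau^3$. Since $u^\top N_j^2u=|N_ju|^2$, it follows that

$$\frac1m\sum_ju^\top(I+N_j)^{-1}u=1-u^\top\bar Nu+\mathbb E|N_1u|^2+O(h).$$

Now use (6), noting that $\nu/t\le\tau^2/t\le ch$ because $m\le c_1t$. The two cases read

$$\theta=1-u^\top\bar Mu+\nu+O(h),\qquad \theta^*=1-u^\top\bar M^*u+2\nu+O(h).\tag{10}$$

Subtracting gives $T^*=S^*+\lambda\nu+O(\lambda h)$.

Also, (8) and (9) give $|\theta-1|\le\tau/\sqrt m+2\tau^2$, so $(\theta-1)^2=O(h)$. Since $\theta(\theta-1)=(\theta-1)+(\theta-1)^2$, the first part of (10) gives $T=S+\lambda\nu+O(\lambda h)$. Finally,

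$$\lambda h\le\frac{c\,p^{3/2}}{\sigma\sqrt t}\Big(L^2+L^3\sqrt{m/t}\Big)\le c\eta.\qquad\blacksquare$$

### 4.4. Gaussian Approximation

Define $G(x)=\mathbb P(|Z+\lambda\nu|\le x)$, which is 1-Lipschitz, and $F^*(x)=\mathbb P^*(|T^*|\le x)$.

**Lemma 2.** *We have $\sup_x|\mathbb P(|T|\le x)-G(x)|\le c\eta$. Also, with probability at least $1-c\eta$,*

$$\sup_x|F^*(x)-G(x)|\le c\eta.\tag{11}$$

*Proof.* The summands of $S$ are independent, centered and bounded by $\eta$, and their total variance is $1$. By (5), the distribution function of $|S+\lambda\nu|$ is uniformly within $c\eta$ of $G$. By Lemma 1,

$$\mathbb P(|S+\lambda\nu|\le x-c\eta)-\frac ct\ \le\ \mathbb P(|T|\le x)\ \le\ \mathbb P(|S+\lambda\nu|\le x+c\eta)+\frac ct.$$

The first claim follows because $G$ is Lipschitz and $1/t\le\eta$.

The same argument applies to $T^*$ under $\mathbb P^*$, after two checks. First, by Markov's inequality, the exceptional event of Lemma 1 has $\mathbb P^*$-probability at most $t^{-1/2}\le\eta$, except on a set of samples of probability at most $ct^{-1/2}\le c\eta$.

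Second, under $\mathbb P^*$ the summands of $S^*$ are independent, centered and bounded by $2\eta$, with total variance

$$\rho^2=\frac1{\sigma^2}\Big(\frac1{mt}\sum_{j,l}\xi_{jl}^2-\frac1m\sum_j\bar\xi_j^{\,2}\Big).$$

Since $|\xi_{jl}^2-\sigma^2|\le L^2$ and $|\bar\xi_j|\le|M_j|$, the bounds (3) and (7) give

$$\|\rho^2-1\|_p\le\sigma^{-2}\Big(L^2\sqrt{p/(mt)}+\tau^2\Big)\le c\eta.$$

By (4), $|\rho^2-1|\le c\eta$ except with probability $e^{-p}\le\eta$. The right side of (5) is then again at most $c\eta$, and (11) follows. $\blacksquare$

### 4.5. From Distributions to Coverage

Given the sample, the rescaled bootstrap errors $\lambda\theta\varepsilon_1^*,\dots,\lambda\theta\varepsilon_B^*$ are i.i.d. with distribution function $F^*$. We may therefore generate them by applying the quantile function of $F^*$ to $B$ independent uniform variables on $(0,1)$, independent of the sample. Let $V$ be the $r$-th smallest of these uniform variables. Then $\mathbb EV=r/(B+1)$ and

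$$\lambda\theta\,\widehat{\mathsf q}_\alpha=\inf\{x:F^*(x)\ge V\}.$$

Thus $\varepsilon\le\widehat{\mathsf q}_\alpha$ holds exactly when $F^*(x)<V$ for all $x<|T|$. When (11) holds, the continuity and monotonicity of $G$ give

$$G(|T|)<V-c\eta\quad\Longrightarrow\quad\varepsilon\le\widehat{\mathsf q}_\alpha\quad\Longrightarrow\quad G(|T|)\le V+c\eta.\tag{12}$$

The function $G$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. So, by the first part of Lemma 2, the distribution function of $G(|T|)$ is uniformly within $c\eta$ of the uniform one. As $V$ is independent of $T$, conditioning on $V$ shows that both outer events in (12) have probability $\mathbb EV+O(\eta)$. Since (11) fails with probability at most $c\eta$, we conclude that

$$\mathbb P(\varepsilon\le\widehat{\mathsf q}_\alpha)=\frac r{B+1}+O(\eta).$$

This proves (2), and hence Theorem 1. $\blacksquare$
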